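# The Computational Price of Deterministic Exploration in Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many contextual bandit algorithms never randomize their decisions: they play the arm that maximizes a reward estimate plus an exploration score. Graph Neural Bandits (GNB) learns this score with a second network, aiming at dimension-free regret on arbitrary arm sequences. We determine what deterministic algorithms can achieve when the reward is a single neuron.

For a logistic neuron of scale $B$ and two arms, randomized algorithms reach average regret $1/B$ with $\mathrm{poly}(B)$ rounds and time. We prove that the optimal cost for deterministic algorithms is $\exp(B^{1/3\pm o(1)})$. The upper bound comes from **Contrastive Exploration Bandits (CEB)**, which trains its exploration model on unplayed arms. Rules trained only on played arms, including UCB and GNB, need $e^{\Omega(B)}$ rounds. The lower bound assumes exponential hardness of Learning with Errors, and it is purely computational. Under the same assumption, the best polynomial-time deterministic regret for a ReLU neuron is $T/(\log T)^{\Theta(1)}$, against $O(T^{3/4})$ with randomization.

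## 1 Introduction

A contextual bandit learner must try arms that it does not currently believe to be best. It can sample them at random [5, 6], or it can add an exploration score to each reward estimate and play the maximizer. Upper confidence bound (UCB) methods [3, 7, 8] take the second route.

Confidence widths grow with the dimension, which motivated EE-Net [2] and GNB [1] to learn the score instead. Qi, Ban and He [1] ask four things of this design: efficient training, selection by maximizing a score, dimension-free regret, and no i.i.d. assumption on the arms. Their regret bound cannot hold as stated (Remark 5.5), but their goal raises a basic question:

*Can an efficient learner explore as well deterministically as it can by randomizing?*

We show that it cannot, even for one neuron, under a standard cryptographic assumption. For the logistic neuron, the usual model of clicks, we find the exponent of the loss. The table lists the results for two arms.

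| Learner | Logistic: cost of average regret $1/B$ | ReLU: regret |
|---|---|---|
| Randomized, efficient (known [6]) | $\mathrm{poly}(B)$ | $O(T^{3/4})$ |
| Deterministic, unlimited time | $\mathrm{poly}(B)$ rounds | $O(\sqrt{dT\log T})$ |
| **Deterministic, time counted** | $\exp(B^{1/3\pm o(1)})$ | between $T/\log^{5/2+o(1)}T$ and $T/\log^{2-o(1)}T$ in polynomial time |
| Deterministic, played arms only | $e^{\Omega(B)}$ rounds | $\Omega(T)$ |

Only the lower bounds in the third row are conditional. The contributions are as follows.

- **[Problem Settings]** We measure deterministic exploration by rounds and running time together, on the width-one case of the GNB reward model. (Section 3)
- **[Proposed Framework]** CEB keeps the two-model selection rule of GNB. Its second model learns to distinguish the arms that were played from those a randomized algorithm would have played. (Section 4)
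- **[Theoretical Analysis]** We prove a regret bound free of the dimension and the number of users. For the logistic neuron, a lower bound for all deterministic algorithms matches its exponent. (Section 5)

Complete proofs are in the Appendix.

## 2 Related Works

NeuralUCB [3] has regret depending on an effective dimension. Deb et al. [4] show that this bound can be linear in $T$, and they turn to randomized algorithms. Inverse gap weighting [5] and SquareCB [6] give efficient dimension-free guarantees, again by randomizing.

For logistic bandits, the optimistic algorithms of [7, 8, 9] have a regret term proportional to a curvature constant of order $e^{B}$. Hard instances are known for confidence-based rules [11] and for logistic bandits with exponentially many nearly orthogonal arms [10]. Our bound for played-arm rules uses the geometry of the latter.

The closest works on determinism are positive. Xu and Zeevi [12] give an oracle-efficient deterministic algorithm for i.i.d. contexts. Chase and Mehalel [13] show that determinism costs little in realizable apple tasting, using exponential weights over a cover of the class. On the negative side, Golowich, Moitra and Rohatgi [14] cryptographically separate reinforcement learning from regression, with a bound that also applies to randomized learners. Cohen et al. [15] show that adaptive data analysis needs randomness. We know of no earlier computational separation between deterministic and randomized realizable contextual bandits.

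Several of our tools are borrowed. Kalai, Kanade and Mansour [16] observed that one-sided learning of a class yields learning of its unions. Klivans and Sherstov [17] encoded lattice decryption by halfspaces in quadratic features, and bit decomposition of the secret is standard in cryptography [19]. One-sided Chebyshev approximation appears in [20, 21], and the embedding of polynomials in a kernel space in [22]. Imitating a distribution by greedy choices is the idea of herding [24].

## 3 CEB: Problem Definition

In round $t\in[T]$, a user arrives with $a\ge2$ arms, described by vectors $z_{1,t},\dots,z_{a,t}\in\mathbb R^d$ of norm at most one. These may depend arbitrarily on the past. The learner plays $i_t$ and observes $r_t\in[0,1]$ with conditional mean $h(z_t)$, where $z_t=z_{i_t,t}$.

**[Reward Constraint]** We assume $h(z)=\mu(\langle\theta^*,z\rangle)$ for an unknown $\theta^*$ with $\|\theta^*\|\le1$. The known link is one of
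$$
\mu(x)=\frac1{1+e^{-Bx}}\quad(\text{logistic},\ B\ge1),\qquad \mu(x)=\max(x,0)\quad(\text{ReLU}).
$$
For ReLU we set $B=1$. Both links are then nondecreasing and $B$-Lipschitz.

**[Learning Objective]** The regret is
$$
R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i h(z_{i,t})-h(z_t)\Big).
$$

**Definition 1 (Work).** A learner has *work* $W$ if its horizon, its description length (including any fixed initialization) and its worst-case total running time are at most $W$. Let $\mathcal P(B)$ be the two-armed logistic problem with Bernoulli rewards, dimension $d\le B$, and rational arm coordinates of at most $B$ bits. A learner *solves* $\mathcal P(B)$ if, for a horizon $T$ of its choice, $R(T)\le T/B$ on every instance.

**Definition 2 (Played-arm rule).** A learner is a *played-arm rule* if its choice is a deterministic function of the current arms and the records $(z_s,r_s)_{s<t}$.

GLM-UCB is a played-arm rule. So are NeuralUCB, EE-Net and single-user GNB once their random seeds are fixed.

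**[Comparing with Existing Problem Definitions]** In GNB, $z_{i,t}$ is the served user's row of the arm embedding after propagation over the user graph. Our reward is thus one unit of the aggregation layer in [1, Eq. 7]. We treat the graphs as given and do not study their estimation. Our upper bounds allow any number of users and a different graph for each arm. Our lower bounds need only one user.

**[Notation]** Logarithms are natural unless marked, and $x_+=\max(x,0)$. For a polynomial $Q$, $\|Q\|_1$ is the sum of the absolute values of its coefficients.

## 4 CEB: Proposed Framework

CEB maintains an exploitation model $f^{(1)}$ and an exploration model $f^{(2)}$.

> **Algorithm 1: Contrastive Exploration Bandits**
>
> **Input:** $\gamma>0$ and $M\ge1$. In each round $t$:
>
> 1. Compute $\hat r_i=f^{(1)}_t(z_{i,t})\in[0,1]$ and $\hat g_i=f^{(2)}_t(z_{i,t},\hat r_i)$ for all $i\in[a]$.
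> 2. Play the first maximizer $i_t$ of $\hat r_i+2\gamma M\hat g_i$.
> 3. Train $f^{(1)}$ on $(z_t,r_t)$.
> 4. Let $\hat\imath$ be the first maximizer of $\hat r_i$, and let $\Delta_i=\hat r_{\hat\imath}-\hat r_i$. Set $p_i=1/(a+4\gamma\Delta_i)$ for $i\ne\hat\imath$, and give the remaining probability to $\hat\imath$.
> 5. Train $f^{(2)}$ on the loss
> $$\ell_t(g)=\tfrac12\big(g(z_t,\hat r_{i_t})+1\big)^2+\tfrac12\sum_i p_i\big(g(z_{i,t},\hat r_i)-1\big)^2 .$$

The vector $p$ is the inverse gap weighting of [5, 6]. CEB never samples from it and uses it only to weight training examples.

### 4.1 The Exploitation Model

We use the online form of GLMtron [23]. Let $f^{(1)}_t(z)=\mu(\langle\theta_t,z\rangle)$ with $\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t+T^{-1/2}(r_t-\hat r_{i_t})z_t$ onto the unit ball.

### 4.2 The Exploration Model

The second model must compete with a function that is large on every badly underestimated arm.

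**Definition 3 (Witness).** A function $g^*$ with values in $[0,1]$ is an *$(\varepsilon,M)$-witness* if $(h(z)-c-\varepsilon)_+^2\le Mg^*(z,c)$ for all $\|z\|\le1$ and $c\in[0,1]$.

**[Network Architecture]** Fix $\varepsilon\in(0,1/4]$, put $\iota=\log(a/\varepsilon)\ge2$, and define
$$
L=\max\{\iota,\;B^{1/3}\iota^{2/3}\}\quad(\text{logistic}),\qquad L=\iota/\sqrt\varepsilon\quad(\text{ReLU}). \tag{1}
$$
Lemma B.3 gives an explicit polynomial $Q_c$ for each $c\in[0,1]$, of degree at most $D=\lceil7L\rceil$ and with $\|Q_c\|_1\le9^D$. Write $Q_c(x)^2=\sum_{j=0}^{2D}\alpha_j(c)x^j$ and set
$$
\Phi(z,c)=81^{-D}\big(\alpha_j(c)\,z^{\otimes j}\big)_{j=0}^{2D},\qquad M=81^D\sqrt{2D+1},\qquad \gamma=a/\varepsilon .
$$
The model is $f^{(2)}_t=\langle\omega_t,\Phi\rangle$.

**[Training with GD]** Start at $\omega_1=0$. In each round, take one gradient step on $\ell_t$ with step size $1/(4\sqrt T)$ and project onto the unit ball. No tensor is ever formed, because
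$$
\langle\Phi(z,c),\Phi(z',c')\rangle=81^{-2D}\sum_j\alpha_j(c)\alpha_j(c')\langle z,z'\rangle^j .
$$
The total running time is polynomial in $T,a,d,L$ and the input length.

## 5 Theoretical Analysis

Our lower bounds use Learning with Errors (LWE) [18]. In dimension $k$, let $q$ be the least prime above $k^2$, and draw a secret $s$ uniformly from $\mathbb Z_q^k$. A sample is $(\xi,\langle\xi,s\rangle+e\bmod q)$, where $\xi$ is uniform in $\mathbb Z_q^k$ and $e$ is an independent $N(0,k^2)$ variable rounded to an integer. Let $S(k)$ be the least size of a randomized circuit that distinguishes a list of such samples from a uniform list with advantage at least $1/4$.

**Assumption 5.1 (Hardness of LWE).** *Polynomial hardness* means $S(k)=k^{\omega(1)}$. *Exponential hardness* means $S(k)=2^{\Omega(k)}$.

**Theorem 5.2 (Regret Bound).** There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/4]$ and with $L$ as in (1), CEB satisfies
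$$
R(T)\le4\varepsilon T+e^{CL}\sqrt T .
$$

**Theorem 5.3 (Price of Determinism).** As $B\to\infty$:

(a) CEB solves $\mathcal P(B)$ with work $\exp\big(O(B^{1/3}\log^{2/3}B)\big)$.

(b) Under exponential hardness, every deterministic learner that solves $\mathcal P(B)$ has work $\exp\big(\Omega(B^{1/3}/\log^{4/3}B)\big)$. Under polynomial hardness, its work is superpolynomial in $B$.

(c) A randomized learner solves $\mathcal P(B)$ with work $\mathrm{poly}(B)$. A deterministic learner with unlimited time solves it with horizon $\mathrm{poly}(B)$.

(d) Every played-arm rule that solves $\mathcal P(B)$ has horizon $e^{\Omega(B)}$.

**Theorem 5.4 (One ReLU Neuron).** For the ReLU link with two arms:

(a) CEB runs in polynomial time and has regret $O\big(T(\log\log T/\log T)^2\big)$.

(b) Under exponential hardness, every polynomial-time deterministic learner has regret at least $T/(\log T)^{5/2+o(1)}$ on some noiseless instance of dimension $(\log T)^{2+o(1)}$. Under polynomial hardness, no such learner has regret $\mathrm{poly}(d)\,T^{1-\beta}$ for a constant $\beta>0$.

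(c) Regret $O(T^{3/4})$ is achievable in randomized polynomial time. Regret $O(\sqrt{dT\log T})$ is achievable deterministically with unlimited time.

(d) Every played-arm rule has regret at least $T/32$ on some instance of dimension $O(\log T)$.

In all these lower bounds, the arm sequence is fixed in advance.

**Remark 5.5 (The bound stated for GNB).** Theorem 5.2 of [1] states regret $O(\sqrt{T\log(Tn)})$ for $n$ users without restricting the complexity of $h$. No algorithm can satisfy this. Take identical users and $T$ pairs of arms, all $2T$ of them orthonormal. In each pair, give reward 1 to a uniformly random arm and 0 to the other. The separateness assumption of [1] holds, yet every learner has expected regret $T/2$. Parts (d) above show that restricting $h$ to one neuron does not rescue the algorithm for any fixed seed.

**Remark 5.6 (From $e^{B}$ to $e^{B^{1/3}}$).** By Theorem 5.3(d), CEB improves on the actual number of rounds that UCB-type rules need, and not only on their analyses. The improvement concerns this initial cost. At horizons far beyond $e^B$ in fixed dimension, the $\sqrt T$ bounds of [8, 9] are better than Theorem 5.2.

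**Remark 5.7 (Coins must be hidden).** Parts (b) cover every fixed initialization. They also extend to learners with fresh coins, if the party choosing the arms can first query that round's decision rule (Appendix C.2).

## 6 Conclusion

On arbitrary arm sequences, randomization is a computational resource for exploration. For a logistic neuron, doing without it raises the cost from $\mathrm{poly}(B)$ to $\exp(B^{1/3\pm o(1)})$ under exponential hardness of LWE. A learned exploration score attains this cost when it is trained on unplayed arms. For ReLU, the exact power of $\log T$, between $2$ and $5/2$, remains open.

## Appendix A. Intuition for the Exponent

This section is informal and is not used in the proofs.

With $e^{O(L)}$ rounds, click probabilities down to $e^{-L}$ can be measured. The exploration model must then separate logits below $-L$ from logits near zero, within a range of length $B$. This takes degree about $\sqrt{B/L}$, at a cost exponential in the degree. The two costs balance at $L=B^{1/3}$.

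In the other direction, LWE in dimension $k$ embeds into a neuron with margin about $k^{-2}$. Suppressing all clicks for $2^k$ rounds then requires $Bk^{-2}\approx k$, that is, $B\approx k^3$.

## Appendix B. Proof of the Regret Bound

We use two standard facts.

**(F1)** [25] Run projected gradient descent on the unit ball from $0$, with step size $1/(G\sqrt T)$ and update vectors $\nabla_t$ of norm at most $G$. Its iterates $\omega_t$ satisfy $\sum_t\langle\nabla_t,\omega_t-\omega\rangle\le G\sqrt T$ for every $\|\omega\|\le1$.

**(F2)** [26, Section 3.3] If each $e^{-\eta\ell_t}$ is concave, the exponentially weighted average of $N$ experts has regret at most $\eta^{-1}\log N$.

Write $\mathcal E=\sum_t\big(f_t^{(1)}(z_t)-h(z_t)\big)^2$.

### B.1 Reducing Exploration to Regression

**Lemma B.1.** Run Algorithm 1 with any two models, and let $g^*$ be an $(\varepsilon,M)$-witness. Put
$$
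\Gamma=\sum_tg^*\big(z_t,f^{(1)}_t(z_t)\big),\qquad \Lambda=\sum_t\big(\ell_t(f_t^{(2)})-\ell_t(g^*)\big).
$$
Then on every run,
$$
\sum_t\Big(\max_ih(z_{i,t})-h(z_t)\Big)\le\varepsilon T+\frac{aT}{2\gamma}+\gamma M(3\Gamma+2\Lambda)+\sqrt{T\mathcal E}.
$$

**Proof.** Fix a round, and write $h_i=h(z_{i,t})$ and $g_i=g^*(z_{i,t},\hat r_i)$. Since $p_{\hat\imath}\ge1/a$, every arm has $1/p_i\le a+4\gamma\Delta_i$. The witness property and the AM-GM inequality give
$$
h_i-\hat r_i-\varepsilon\le\sqrt{Mg_i}\le\gamma Mp_ig_i+\frac1{4\gamma p_i}\le\gamma M\langle p,g\rangle+\frac a{4\gamma}+\Delta_i .
$$
Moreover $\hat r_i+\Delta_i=\langle p,\hat r\rangle+\langle p,\Delta\rangle$ and $\langle p,\Delta\rangle\le a/(4\gamma)$. Hence
$$
\max_ih_i\le\langle p,\hat r\rangle+\varepsilon+\frac a{2\gamma}+\gamma M\langle p,g\rangle. \tag{2}
$$
The played arm's score is at least the $p$-average of the scores, so
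$$
\langle p,\hat r\rangle\le\hat r_{i_t}+2\gamma M\big(\hat g_{i_t}-\langle p,\hat g\rangle\big). \tag{3}
$$
Expanding the squares in $\ell_t$, and using $g_i^2\le g_i$ for the second inequality,
$$
\ell_t(f_t^{(2)})\ge1+\hat g_{i_t}-\langle p,\hat g\rangle,\qquad
\ell_t(g^*)\le1+\tfrac32g_{i_t}-\tfrac12\langle p,g\rangle .
$$
Therefore
$$
\hat g_{i_t}-\langle p,\hat g\rangle\le\tfrac32g_{i_t}-\tfrac12\langle p,g\rangle+\ell_t(f^{(2)}_t)-\ell_t(g^*). \tag{4}
$$
Substitute (4) into (3), and (3) into (2). The terms in $\langle p,g\rangle$ cancel. Now subtract $h_{i_t}$, sum over $t$, and bound $\sum_t(\hat r_{i_t}-h_{i_t})\le\sqrt{T\mathcal E}$ by Cauchy–Schwarz. ∎

### B.2 Bounding the Exploitation Error

**Lemma B.2.** Whatever arms are played, the model of Section 4.1 has $\mathbb E\,\mathcal E\le B\sqrt T$.

**Proof.** By (F1) with $G=1$, we have $\sum_t(\hat r_{i_t}-r_t)\langle\theta_t-\theta^*,z_t\rangle\le\sqrt T$. The conditional mean of the $t$-th term is $(\hat r_{i_t}-h(z_t))\langle\theta_t-\theta^*,z_t\rangle$. This is at least $(\hat r_{i_t}-h(z_t))^2/B$, because $\mu$ is nondecreasing and $B$-Lipschitz. ∎

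### B.3 Constructing the Witness

**Lemma B.3.** For each $c\in[0,1]$ there is a polynomial $Q_c$ of degree at most $D=\lceil7L\rceil$, with $\|Q_c\|_1\le9^D$, such that for all $x\in[-1,1]$:

(i) if $\mu(x)\ge c+\varepsilon$, then $Q_c(x)\ge1$;

(ii) if $|\mu(x)-c|\le e^{-6L}$, then $|Q_c(x)|\le\varepsilon/a$.

**Proof.** We repeatedly use $e^{-L}\le\varepsilon/a$ and $e^L\ge8$. If $c>1-\varepsilon$, then (i) is vacuous and we take $Q_c=0$. So assume $c\le1-\varepsilon$.

*A one-sided polynomial.* Let $\mathsf C_j$ be the Chebyshev polynomial of degree $j$. For $x_0\in[-1,1]$ and $\delta\in(0,1]$, set
$$
j=\lceil4\iota/\sqrt\delta\rceil,\qquad P_{x_0,\delta}(x)=(\varepsilon/a)\,\mathsf C_j(1+x-x_0).
$$
For $-1\le x\le x_0$ the argument lies in $[-1,1]$, so $|P_{x_0,\delta}(x)|\le\varepsilon/a$. For $x\ge x_0+\delta$,
$$
\mathsf C_j(1+x-x_0)\ge\tfrac12(1+\sqrt\delta)^j\ge\tfrac12e^{j\sqrt\delta/2}\ge e^{\iota},
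$$
so $P_{x_0,\delta}(x)\ge1$. The Chebyshev recurrence gives $\|\mathsf C_j\|_1\le3^j$, and $\|1+x-x_0\|_1\le3$. Thus $\|P_{x_0,\delta}\|_1\le9^j$.

*ReLU.* Take $Q_c=P_{c+\varepsilon/2,\,\varepsilon/2}$, of degree $\lceil4\sqrt2L\rceil\le D$. The premise of (i) gives $x\ge c+\varepsilon$, and the premise of (ii) gives $x\le c+\varepsilon/2$.

*Logistic, $c<e^{-3L}$.* Recall that $e^{Bx}=\mu(x)/(1-\mu(x))$. The premise of (i) gives $e^{Bx}\ge\varepsilon\ge e^{-L}$, so $x\ge-L/B$. The premise of (ii) gives $\mu(x)\le2e^{-3L}$, so $e^{Bx}\le4e^{-3L}\le e^{-2L}$ and $x\le-2L/B$.

If $2L>B$, then (ii) is vacuous and we take $Q_c=1$. Otherwise take $Q_c=P_{-2L/B,\,L/B}$. Since $L^3\ge B\iota^2$, its degree is $\lceil4\iota\sqrt{B/L}\rceil\le\lceil4L\rceil\le D$.

*Logistic, $e^{-3L}\le c\le1-\varepsilon$.* Let $\lambda(y)=\log\frac y{1-y}$, and take
$$
Q_c(x)=\frac{Bx-\lambda(c)}\varepsilon=\frac{\lambda(\mu(x))-\lambda(c)}\varepsilon .
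$$
Property (i) follows from $\lambda'\ge4$. Under the premise of (ii), every $y$ between $c$ and $\mu(x)$ has $\min(y,1-y)\ge e^{-3L}/2$, and hence $\lambda'(y)\le4e^{3L}$. So
$$
|Q_c(x)|\le4e^{-3L}/\varepsilon\le e^{-L}\le\varepsilon/a .
$$
Finally, $\|Q_c\|_1\le(B+3L)/\varepsilon\le(L^3+3L)e^L\le9^D$. ∎

### B.4 Proof of Theorem 5.2

Let $\omega^*=(2D+1)^{-1/2}\big((\theta^*)^{\otimes j}\big)_{j=0}^{2D}$. Then $\|\omega^*\|\le1$. Also $\|\Phi\|\le1$, since $\|Q_c^2\|_1\le81^D$. The function
$$
g^*(z,c)=\langle\omega^*,\Phi(z,c)\rangle=Q_c(\langle\theta^*,z\rangle)^2/M
$$
therefore takes values in $[0,1]$. By Lemma B.3(i), it is an $(\varepsilon,M)$-witness.

By Lemma B.3(ii) and $g^*\le1$,
$$
Mg^*(z,c)\le\varepsilon^2/a^2+Me^{12L}(h(z)-c)^2 .
$$
With Lemma B.2, this gives $M\,\mathbb E\,\Gamma\le\varepsilon^2T/a^2+Me^{12L}B\sqrt T$.

The loss $\ell_t$ is convex in $\omega$, with gradients of norm at most 4 on the unit ball. So (F1) gives $\Lambda\le4\sqrt T$. Applying Lemma B.1 with $\gamma=a/\varepsilon$,
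$$
R(T)\le\Big(1+\frac12+\frac3a\Big)\varepsilon T+\frac{aM}{\varepsilon}\big(3e^{12L}B+8\big)\sqrt T+\sqrt B\,T^{3/4}.
$$
The first term is at most $3\varepsilon T$, and the last is at most $\varepsilon T+B\sqrt T/(4\varepsilon)$. Each of $a/\varepsilon$, $M$ and $B$ is $e^{O(L)}$, which proves the theorem. ∎

**[Precision]** The proof sums one-round inequalities evaluated at the iterates actually computed, so rounding errors add and do not compound. Computing each quantity to accuracy $\zeta$ changes the bound by at most $\zeta\, e^{O(L)}\mathrm{poly}(T,d)$. Polynomially many bits therefore suffice.

### B.5 Parts (a) and (c) of Theorems 5.3 and 5.4

**Parts (a).** For $\mathcal P(B)$, take $\varepsilon=1/(5B)$ and $T=\lceil e^{2CL}/\varepsilon^2\rceil$. Then $R(T)\le5\varepsilon T=T/B$, and $L=O(B^{1/3}\log^{2/3}B)$.

For ReLU, take $\varepsilon=C'(\log\log T/\log T)^2$. For a large enough constant $C'$ and large $T$, we have $e^{CL}\le T^{1/4}$, and the claim follows.

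**Parts (c), randomized.** This is SquareCB [6]. Sample $i_t$ from $p$ and use the model of Section 4.1. Inequality (2), applied to the $(0,1)$-witness $(h(z)-c)^2$, gives
$$
R(T)\le\frac{aT}{2\gamma}+\gamma\,\mathbb E\,\mathcal E+\sqrt{T\,\mathbb E\,\mathcal E}.
$$
By Lemma B.2, the best $\gamma$ yields $O(\sqrt{aB}\,T^{3/4})$. For $\mathcal P(B)$, a horizon $O(B^6)$ suffices.

**Parts (c), deterministic.** Take a $1/(BT)$-net of the unit ball with at most $(3BT)^d$ points $\theta$. In Algorithm 1, set $M=1$ and use exponential weights for both models:

- $f^{(1)}$ averages the functions $\mu(\langle\theta,z\rangle)$ under the square loss;
- $f^{(2)}$ averages the functions $(\mu(\langle\theta,z\rangle)-c)^2$ under $\ell_t$.

Both losses have the form $\|u\|^2$, where $u$ is affine in the prediction and $\|u\|\le2$. On that ball, $e^{-\|u\|^2/8}$ is concave. By (F2), both regrets against $\theta^*$ are at most $\Lambda_0=8d\log(3BT)+8$, where the last term covers the net error.

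The regret bound for $f^{(1)}$ implies $\mathbb E\,\mathcal E\le\Lambda_0$. For the witness $(h(z)-c)^2$ we have $\Gamma=\mathcal E$. Lemma B.1 then gives
$$
R(T)\le\frac{aT}{2\gamma}+5\gamma\Lambda_0+\sqrt{T\Lambda_0},
$$
which is $O\big(\sqrt{aTd\log(3BT)}\big)$ for the best $\gamma$. For $\mathcal P(B)$, a horizon $O(B^3\log B)$ suffices. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Encoding LWE in One Neuron

Let $k$ be sufficiently large, and set
$$
m=\lceil\log_2q\rceil,\qquad J=\lfloor4m\sqrt k\rfloor+1,\qquad U=20km^2,\qquad \rho=\frac1{200U^2}.
$$
For an integer $x$, let $\{x\}\in(-\frac12,\frac12)$ be congruent to $x/q$ modulo 1. Write each coordinate of the secret in binary, as $s_i=\sum_{l<m}2^ls_{i,l}$.

For $(\xi,b)\in\mathbb Z_q^k\times\mathbb Z_q$ and an integer $|j|\le J$, define vectors in $\mathbb R^{km+2}$ by
$$
v=\big((\{2^l\xi_i\})_{i,l},\ \{b\},\ 1\big),\qquad w_j=\big((s_{i,l})_{i,l},\ -1,\ -j\big).
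$$
Both have squared norm at most $U$. The arm and the parameter are
$$
z(\xi,b)=\frac12\Big(\frac{v\otimes v}U,\ 1\Big),\qquad
\theta_j=\frac1{2U}\Big(-w_j\otimes w_j,\ \frac1{25U}\Big).
$$
They have norm at most one and dimension $d_k=(km+2)^2+1$. The arm is computed without knowing $s$, and its coordinates are rationals of $O(\log k)$ bits.

Put $Y=\sum_{i,l}s_{i,l}\{2^l\xi_i\}$ and $y=Y-\{b\}$. Then
$$
\langle\theta_j,z(\xi,b)\rangle=\frac{1/25-(y-j)^2}{4U^2},\qquad
y\equiv\frac{\langle\xi,s\rangle-b}q\pmod1 . \tag{5}
$$
The *positive arm* of a sample $(\xi,b)$ is $z(\xi,b)$, and its *negative arm* is $z(\xi,b+\frac{q-1}2)$. Call the sample *typical* if $|Y|\le4m\sqrt k$.

**Lemma C.1.** An LWE sample is typical with probability at least $63/64$. If its error satisfies $|e|\le q/8$, then:

(i) its negative arm has $\langle\theta_j,z\rangle\le-\rho$ for **every** $|j|\le J$;

(ii) if it is typical, its positive arm has $\langle\theta_j,z\rangle\ge\rho$ for **some** $|j|\le J$.

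**Proof.** Given $s$, the variable $Y$ is a sum of $k$ independent terms, one for each $i$. Each is bounded by $m/2$, and each has mean zero because $q$ is odd. So $\operatorname{Var}Y\le km^2/4$, and Chebyshev's inequality gives the first claim.

For the negative arm, (5) puts $y$ at distance at least $\frac12-\frac1{2q}-\frac18\ge\frac14$ from every integer. Since $\frac1{25}-\frac1{16}\le-\frac1{50}$, (i) follows.

For the positive arm, $y$ is within $\frac18$ of an integer $j$, and typicality gives $|j|\le J$. Since $\frac1{25}-\frac1{64}\ge\frac1{50}$, (ii) follows. ∎

### C.2 From Exploration to Distinguishing

**Lemma C.2.** There is an absolute constant $C_0$ with the following property. Let a deterministic two-armed learner in dimension $d_k$ have horizon $T\le2^k$ and work $W$, where $(Wk)^{C_0}<S(k)$. Then there exist $\theta^*$ with $\|\theta^*\|\le1$ and a fixed sequence of $T$ pairs of arms such that, when all observed rewards are zero:

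(i) the learner plays an arm with $\langle\theta^*,z\rangle\le-\rho$ in every round;

(ii) in at least $T/(4J+2)$ rounds, the other arm has $\langle\theta^*,z\rangle\ge\rho$.

**Proof.** We build a circuit that receives $8T$ samples and groups them into $4T$ trials of two samples each. It stores a state of the learner and performs each trial as follows.

1. Form the positive arm of the first sample and the negative arm of the second.
2. Show the two arms to the learner in uniformly random order.
3. If the learner picks the negative arm, *commit* the round: report reward 0 and keep the new state. Otherwise restore the previous state.

The circuit stops and accepts once $T$ rounds are committed, and rejects if it runs out of trials. Its size is at most $(Wk)^{C_0}$ for a suitable $C_0$.

*Uniform samples.* The two arms of a trial are independent and identically distributed, so the displayed pair is independent of the order bit. Each trial thus commits with conditional probability exactly $1/2$. By symmetry and Chebyshev's inequality,
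$$
\Pr\big[\mathrm{Bin}(4T,\tfrac12)\le T-1\big]\le\frac{T}{2(T+1)^2}\le\frac18 .
$$
The circuit therefore accepts with probability at least $7/8$.

*LWE samples.* The circuit is smaller than $S(k)$, so it accepts with probability above $5/8$. Consider two bad events.

- Some error exceeds $q/8$ in absolute value. This has probability at most $8Te^{-\Omega(k^2)}\le1/8$.
- More than $T/2$ trials have an atypical first sample. The expected number of such trials is at most $T/16$, so this has probability at most $1/8$.

With probability above $3/8$, the circuit accepts and neither bad event occurs. Fix such an outcome, and take its $T$ committed pairs as the arm sequence.

The learner is deterministic, so on this sequence with zero rewards it repeats its committed choices. All of them are negative arms. By Lemma C.1(i), claim (i) holds simultaneously for every $\theta_j$ with $|j|\le J$.

At least $T/2$ committed positive arms come from typical samples. By Lemma C.1(ii) and the pigeonhole principle, one of the $2J+1$ parameters $\theta_j$ satisfies (ii). Take it as $\theta^*$. ∎

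**[Resulting Regret]** For ReLU with noiseless rewards, (i) shows by induction on $t$ that every observed reward really is zero. Hence
$$
R(T)\ge\frac{\rho T}{4J+2}=\Omega\Big(\frac T{k^{5/2}\log^5k}\Big). \tag{6}
$$
For the logistic link, suppose $B\rho\ge k$, so that $e^{-B\rho}\le1/(4T)$. By (i), all $T$ rewards are zero with probability at least $3/4$. On that event, each round in (ii) has regret at least $1/2$. Since no round has negative regret,
$$
R(T)\ge\frac38\cdot\frac T{4J+2}=\Omega\Big(\frac T{\sqrt k\log k}\Big). \tag{7}
$$

**[Proof of Remark 5.7]** Suppose the learner draws its coins for a round first, and the adversary may query the resulting rule before choosing the arms. The circuit can run such a learner in the same way. The adversary draws its own secret and LWE samples, sets $\theta^*=\theta_j$ for a uniform $|j|\le J$, and builds the rounds as the circuit does. If it runs out of trials, it continues arbitrarily. The run with zero rewards does not depend on $j$, and its good event has probability above $3/8$. So (6) and (7) hold in expectation with an extra factor $3/8$. ∎

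### C.3 Parts (b) of Theorems 5.3 and 5.4

**Logistic.** Let $k$ be the largest integer with $B\rho\ge k$. Since $\rho=\Theta(k^{-2}\log^{-4}k)$, we have $k=\Theta(B^{1/3}/\log^{4/3}B)$. For large $B$, the instance of Lemma C.2 belongs to $\mathcal P(B)$, and the bound (7) exceeds $T/B$.

A deterministic learner that solves $\mathcal P(B)$ must therefore violate a hypothesis of Lemma C.2. This means
$$
W\ge\min\big\{2^k,\ S(k)^{1/C_0}/k\big\},
$$
which gives both claims.

**ReLU.** A polynomial-time learner has $W\le(Tk)^{C_1}$ on these instances, for some constant $C_1$.

Under exponential hardness, Lemma C.2 applies with $k=\lceil C_2\log T\rceil$ for a large constant $C_2$. Then $d_k=(\log T)^{2+o(1)}$, and (6) is the stated bound.

Under polynomial hardness, the lemma applies with $T=k^{C_3}$ for any fixed integer $C_3$ and large $k$. If $C_3$ is large enough, (6) contradicts regret $\mathrm{poly}(d_k)\,T^{1-\beta}$. ∎

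### C.4 Parts (d) of Theorems 5.3 and 5.4

Suppose $4T+1\le e^{(d-1)/16}$. Two random normalized sign vectors in $\mathbb R^{d-1}$ have inner product above $1/2$ with probability at most $e^{-(d-1)/8}$. By a union bound, there are unit vectors $v_1,\dots,v_{4T+1}$ with pairwise inner products at most $1/2$. Define the unit vectors
$$
x_j=(v_j,1)/\sqrt2,\qquad \theta_j=\tfrac45\big(v_j,-\tfrac34\big).
$$
Then $\langle\theta_j,x_j\rangle\ge1/8$, and $\langle\theta_j,x_i\rangle\le-1/8$ for $i\ne j$.

We build the rule's records one round at a time. Given the records before round $t$, say that $i$ *beats* $j$ if the rule picks $x_i$ when offered $x_i$ and $x_j$ in index order. This defines a tournament, so some index $j_t$ beats at least $2T$ others. Append the record $(x_{j_t},0)$.

After $T$ rounds, each $j_t$ beats at least $T$ indices that appear in no record. There are at most $4T$ such indices, so one of them, $j^*$, is beaten in at least $T/4$ rounds.

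Set $\theta^*=\theta_{j^*}$. In those rounds, offer $x_{j_t}$ and $x_{j^*}$. In every other round, offer $x_{j_t}$ and any arm that it beats. Unplayed arms do not enter the records, so the rule plays $x_{j_t}$ as long as the rewards are zero.

For ReLU the rewards are always zero. Thus $R(T)\ge T/32$, and $d=O(\log T)$ suffices.

For the logistic link, take $d=\lfloor B\rfloor$, so that $e^{-B/8}\le1/(4T)$. The inner products above have absolute value at least $1/(5\sqrt2)>1/8$. We may therefore round the $x_j$ toward zero to $O(\log B)$ bits before running the construction. All rewards are zero with probability at least $3/4$, and so
$$
R(T)\ge\frac34\cdot\frac12\cdot\frac T4>\frac TB
$$
for large $B$. Solving $\mathcal P(B)$ therefore requires $4T+1>e^{(\lfloor B\rfloor-1)/16}$. ∎
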